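# Reduced-rank envelopes with many predictors

Claude

*Autonomous unpublished manuscript*

## Abstract

With normal errors and fixed dimensions, the reduced-rank envelope estimator of Cook, Forzani and Zhang (2015) is asymptotically at least as efficient as the reduced-rank, envelope and least squares estimators. We let the number of predictors $p$ grow with $p/n\to\gamma\in[0,1)$. The numbers of responses and of contrasts to be estimated stay fixed, and the signal has a nondegenerate limit. Under normality, the ordering holds in every model if and only if $\gamma=0$. When $\gamma>0$, already with two responses, no single estimator of the coefficient matrix matches both least squares and the reduced-rank envelope estimator on all contrasts.

We construct a closed-form estimator targeted at the contrasts of interest. Under normality it is at least as efficient as all four estimators for every $\gamma$, and it is locally asymptotically minimax. The rank and the envelope dimension need not be known. For $\gamma>0$, a reweighted version keeps the dominance under nondegenerate errors with four moments and Lindeberg conditions.

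**Key Words:** Envelope model; incidental parameters; local asymptotic minimaxity; reduced-rank regression.

## 1 Introduction

Consider the regression of a response $Y\in\mathbb R^r$ on a centered non-stochastic predictor $X\in\mathbb R^p$,

$$Y_i=\alpha+\beta X_i+\epsilon_i,\qquad i=1,\dots,n, \tag{1.1}$$

with independent and identically distributed errors of mean zero and covariance $\Sigma>0$. Reduced-rank regression (RR; Anderson 1951) improves on ordinary least squares (OLS) by constraining the rank of $\beta$. Envelope regression (Env; Cook, Li and Chiaromonte 2010) does so by linking $\operatorname{span}(\beta)$ to the eigenspaces of $\Sigma$. Cook, Forzani and Zhang (2015), henceforth CFZ, imposed both constraints and obtained the reduced-rank envelope (RE) estimator. Their main result, Proposition 5 with the remark following it, orders the asymptotic covariances under normal errors:

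$$V_{\rm RE}\le V_{\rm RR}\le V_{\rm OLS},\qquad V_{\rm RE}\le V_{\rm Env}\le V_{\rm OLS}. \tag{1.2}$$

The ordering was proved for fixed $p$, although the constraints remove the most parameters when $p$ is large. Forzani and Su (2021) extended the model to elliptical errors, and Zhou, Cook and Zou (2020) used weighted moment conditions for envelope estimation, both in fixed dimension. Kwon and Zou (2023) allowed $p$ to be proportional to $n$, but their theory concerns prediction risk with a known envelope.

We study the estimation of $\beta L$, where $L$ has a fixed number of columns, when $r$ is fixed, $p/n\to\gamma<1$, and the signal has a nondegenerate limit (Condition A below). The envelope is unknown. Under normality we find the limit laws of the four estimators and show that $p=o(n)$ is the exact range of validity of (1.2). Our main result, Proposition 3, gives an estimator that dominates all four for every $\gamma\in[0,1)$ and attains the local minimax bound. It is asymptotically equivalent to RE at $\gamma=0$. At any $\gamma>0$, its gain over RE is unbounded across models. The estimator depends on $L$, and Proposition 2 shows that this cannot be avoided in general.

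The closest methods come from the literature on many instrumental variables. Our covariance formula for RR is essentially Bekker's (1994) formula for limited information maximum likelihood. From Kolesár (2018) we take the reduction to a statistic of fixed dimension and its optimal weighting. Our lower bounds use the random-effects model of Chamberlain and Imbens (2004); see Chamberlain (2007) and Chioda and Jansson (2009) for optimality theory in that setting. There, with normal errors, maximum likelihood remains efficient among invariant procedures. Here it does not, because $\Sigma$ carries information about $\beta$ and the target is itself part of the incidental parameter.

Section 2 sets out the model and Section 3 constructs the estimator. Section 4 gives the asymptotic results, with and without normality. Section 5 treats unknown dimensions, and Section 6 works through an example. All proofs are in the Supplement.

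We write $P_{\mathcal S}$ for the orthogonal projection onto $\mathcal S$, $Q_{\mathcal S}=I-P_{\mathcal S}$, and $\dagger$ for the Moore–Penrose inverse. The sample covariances of the predictors, responses, fitted values and residuals, with divisor $n$, are $S_X$, $S_Y$, $S_{Y\circ X}$ and $S_{Y|X}$. The matrices $\mathbb X$ and $\mathbb Y$ have rows $X_i^T$ and $Y_i^T$. For an estimator $\hat\theta_\bullet$, $V_\bullet$ is the covariance of the limit law of $\sqrt n\operatorname{vec}(\hat\theta_\bullet-\theta)$.

## 2 Reduced-rank envelope model with many predictors

### 2.1 Review of the model and its estimators

The envelope $\mathcal E_\Sigma(\beta)$ is the smallest reducing subspace of $\Sigma$ that contains $\operatorname{span}(\beta)$. The model of CFZ states that $\operatorname{rank}(\beta)=d$ and $\dim\mathcal E_\Sigma(\beta)=u$. We take $1\le d\le u\le r$.

The likelihood estimators are as follows (CFZ, Lemma 1 and Propositions 2 and 4). First, $\hat\beta_{\rm RR}=\hat P\hat\beta_{\rm OLS}$, where $\hat P$ is the spectral projection of $S_{Y\circ X}S_Y^{-1}$ for its $d$ largest eigenvalues. Next, let $\hat\Gamma$ minimize

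$$\log|G^TS_YG|+\log|G^TS_Y^{-1}G|+\sum_{i\le d}\log\{1-\rho_i^2(G)\} \tag{2.1}$$

over semi-orthogonal $G\in\mathbb R^{r\times u}$. Here $\rho_1^2\ge\dots\ge\rho_u^2$ are the eigenvalues of $G^TS_{Y\circ X}G$ relative to $G^TS_YG$. Then $\hat\beta_{\rm RE}$ is $\hat\Gamma$ times the rank-$d$ estimator for the regression of $\hat\Gamma^TY$ on $X$. Replacing $d$ by $u$ gives $\hat\beta_{\rm Env}$.

### 2.2 Many predictors

The target is $\theta=\beta L$, where $L\in\mathbb R^{p\times k}$ is given and is normalized so that $L^TS_X^{-1}L=I_k$. Up to scale, this covers the coefficients of $k$ chosen predictors and the effects at $k$ chosen predictor values. Put $\hat\theta_\bullet=\hat\beta_\bullet L$ and

$$\Delta=\beta S_X\beta^T,\qquad \Phi=\Delta-\theta\theta^T\ge0,\qquad t(\beta,\Sigma)=(\theta,\Phi,\Sigma).$$

Thus $\Phi$ is the part of the signal not carried by the target.

Let $\mathcal T$ be the space of triples made of one $r\times k$ matrix and two symmetric $r\times r$ matrices, with the trace inner product. Let $\mathcal M\subset\mathcal T$ consist of the triples with $\Phi\ge0$ and $\Sigma>0$ for which $\mathcal B=\operatorname{span}(\Delta)$ has dimension $d$ and $\mathcal E=\mathcal E_\Sigma(\Delta)$ has dimension $u$.

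**Condition A.** The integers $r,k,d,u$ are fixed, $S_X>0$, and $p/n\to\gamma\in[0,1)$. The parameters $t_n=t(\beta_n,\Sigma_n)$ lie in $\mathcal M$ and converge to some $t=(\theta,\Phi,\Sigma)\in\mathcal M$. The errors are $\epsilon_i=\Sigma_n^{1/2}e_i$, where the $e_i$ have a fixed law with mean zero, identity covariance and finite fourth moments.

The design and $L$ may change with $n$. We write $\tau=\gamma/(1-\gamma)$ and $\tau_n=p/(n-p)$. The setting of CFZ is the special case of fixed $p=k$ and $L=S_X^{1/2}$.

## 3 Targeted estimation

### 3.1 A statistic of fixed dimension

Put $q=p-k$ and $m=n-p-1$. Let $M$ be the residual projection of model (1.1), and define

$$\mathbb L=n^{-1/2}\mathbb XS_X^{-1}L,\qquad N=P_{\operatorname{span}(\mathbb X)}-\mathbb L\mathbb L^T,\qquad H=N-(q/m)M.$$

An unbiased estimator of $t_n$ is

$$\hat t=(\hat\theta,\hat\Phi,\hat\Sigma)=\big(\hat\theta_{\rm OLS},\ \mathbb Y^TH\mathbb Y/n,\ \mathbb Y^TM\mathbb Y/m\big).$$

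Let $\hat\Delta=\hat\theta\hat\theta^T+\hat\Phi$ and $\zeta_n=\sqrt n(\hat t-t_n)$. Write $l_i^T$ and $\nu_i^T$ for the rows of $\mathbb L$ and $N\mathbb X\beta_n^T$. For $c=(C_1,C_2,C_3)\in\mathcal T$,

$$\langle c,\zeta_n\rangle=\sum_i g_i^T\epsilon_i+\sum_{i,j}\epsilon_i^TB_{ij}\epsilon_j-\sum_i\operatorname{tr}(B_{ii}\Sigma_n), \tag{3.1}$$

where

$$g_i=C_1l_i+2n^{-1/2}C_2\nu_i,\qquad B_{ij}=n^{-1/2}H_{ij}C_2+n^{1/2}m^{-1}M_{ij}C_3.$$

We identify covariances on $\mathcal T$ with their quadratic forms. With $\|C\|_\Sigma^2=\operatorname{tr}(C\Sigma C\Sigma)$, define

$$V^N(t,\tau)[c]=\operatorname{tr}(C_1^T\Sigma C_1)+4\operatorname{tr}(C_2\Phi C_2\Sigma)+2\tau\|C_2-C_3\|_\Sigma^2+2\|C_3\|_\Sigma^2. \tag{3.2}$$

This form is positive definite when $t\in\mathcal M$ and $\tau>0$. The next condition is needed only for non-normal errors.

**Condition B.** We have $\max_i\|l_i\|\to0$ and $\max_i\|\beta_nX_i\|/\sqrt n\to0$. The vector $(e_1,\operatorname{vech}e_1e_1^T)$ has nonsingular covariance. Finally, $\operatorname{cov}(\zeta_n)$ converges to some $V$.

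The last requirement always holds along subsequences.

**Lemma 1.** *Under Condition A, $\operatorname{cov}(\zeta_n)$ is bounded. With normal errors, $\zeta_n$ converges in law to $N\{0,V^N(t,\tau)\}$. Under Conditions A and B it converges in law to $N(0,V)$, and $V>0$ if $\gamma>0$.*

### 3.2 The estimator

For $\Delta\ge0$, the matrix $\mathcal K(\Delta,\Sigma)=\sum_{i=0}^{r-1}\Sigma^i\Delta\Sigma^i$ has range $\mathcal E_\Sigma(\Delta)$, by the Cayley–Hamilton theorem. This is the Krylov description of an envelope (Cook, Helland and Su 2013).

Let $\bar{\mathcal E}$ be the span of the $u$ leading eigenvectors of $\mathcal K(\hat\Delta,\hat\Sigma)$. Let $\bar{\mathcal B}\subseteq\bar{\mathcal E}$ be the span of the $d$ leading eigenvectors of the compression of $\hat\Delta$ to $\bar{\mathcal E}$. Our pilot estimator is

$$\bar t=\big(P_{\bar{\mathcal B}}\hat\theta,\ (P_{\bar{\mathcal B}}\hat\Phi P_{\bar{\mathcal B}})_+,\ P_{\bar{\mathcal E}}\hat\Sigma P_{\bar{\mathcal E}}+Q_{\bar{\mathcal E}}\hat\Sigma Q_{\bar{\mathcal E}}\big),$$

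where $(\cdot)_+$ sets negative eigenvalues to zero.

For $t\in\mathcal M$, let $\mathcal L(t)$ be the space of triples whose first two components have columns in $\mathcal B$ and whose third component is reduced by $\mathcal E$. Adding infinitesimal rotations gives the tangent space

$$\mathcal D(t)=\mathcal L(t)+\{A\cdot t:A^T=-A\},\qquad A\cdot t=(A\theta,\ A\Phi-\Phi A,\ A\Sigma-\Sigma A).$$

**Definition 1.** *For a positive definite $\Xi$, let $\hat\theta[\Xi]$ be the first component of*

$$\arg\min_{s\in\mathcal D(\bar t)}\ \langle\hat t-s,\ \Xi^{-1}(\hat t-s)\rangle .$$

*The targeted estimator with normal weights is $\hat\theta_{\rm TN}=\hat\theta[V^N(\bar t,\tau_n)]$.*

If $\bar t\notin\mathcal M$, or if an estimated weight is not positive definite, we use $\hat\theta_{\rm OLS}$ instead. The computation involves only eigendecompositions and one weighted least squares fit.

## 4 Asymptotics

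### 4.1 Asymptotic properties under normality

Fix $t\in\mathcal M$ and an orthonormal basis $\Gamma$ of $\mathcal E$. Define

$$\Omega=\Gamma^T\Sigma\Gamma,\quad R=\Gamma\Omega^{-1/2},\quad \eta=R^T\theta,\quad F=R^T\Phi R,\quad D=\eta\eta^T+F.$$

Let $\Pi$ be the orthogonal projection onto $\operatorname{span}(D)$. Then $P=\Sigma R\Pi R^T$ is the projection onto $\mathcal B$ in the $\Sigma^{-1}$ inner product.

Choose a basis $w_1,\dots,w_{r-d}$ of $\mathcal B^\perp$, orthonormal in the $\Sigma$ inner product, with two kinds of elements. For *material* indices $j\le u-d$, the vector $w_j$ lies in $\mathcal E$. For *immaterial* indices $j>u-d$, it lies in $\mathcal E^\perp$ and $\Sigma w_j=\omega_jw_j$. For immaterial $j$ put

$$O_j=\omega_j\Omega^{-1},\qquad G_j=I_u-O_j,\qquad J_j=D+G_j^2.$$

Finally, let $W_a=F(F+aI_u)^{-1}$ for $a>0$, and let $W_0=\Pi$.

**Proposition 1.** *Assume Condition A and normal errors. For each estimator below, $\sqrt n\operatorname{vec}(\hat\theta_\bullet-\theta_n)$ is asymptotically normal with mean zero and covariance*

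$$V_\bullet=I_k\otimes P\Sigma+\sum_{j=1}^{r-d}U_j\otimes\Sigma w_jw_j^T\Sigma, \tag{4.1}$$

*where the matrices $U_j$ are as follows. All inverses shown exist.*

| | material $j$ | immaterial $j$ |
|---|---|---|
| OLS | $I_k$ | $I_k$ |
| RR | $\eta^TD^\dagger(D+\tau I)D^\dagger\eta$ | $\eta^TD^\dagger(D+\tau I)D^\dagger\eta$ |
| Env | $I_k$ | $\eta^TJ_j^{-1}(J_j+\tau O_j^2)J_j^{-1}\eta$ |
| RE | $\eta^TD^\dagger(D+\tau I)D^\dagger\eta$ | $\eta^TJ_j^{-1}(J_j+\tau O_j\Pi O_j)J_j^{-1}\eta$ |
| TN | $\eta^T(D-\tau W_\tau)^\dagger\eta$ | $\eta^T(J_j-\gamma O_jW_\gamma O_j)^{-1}\eta$ |

For fixed $p$, the RE row reduces to formula (D.7) of CFZ. The terms in $\tau$ matter when the target carries a non-vanishing share of the signal, and they can reverse the comparisons in (1.2).

**Corollary 1.** *In the setting of Proposition 1, the ordering (1.2) holds whenever $\gamma=0$. For every $\gamma\in(0,1)$, each inequality in (1.2) fails in some model with $r=2$. Moreover, the ratio of the RE variance to the OLS variance of a coordinate of $\theta$ is unbounded over these models.*

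A better estimator of the whole matrix $\beta$ cannot restore the ordering.

**Proposition 2.** *Let $\gamma\in(0,1)$, $r=2$ and $d=u=k=1$, with normal errors and any given sequence of designs. No estimator $\tilde\beta$ that does not depend on $L$ satisfies*

$$\limsup_n E\min\big[c,\ n\{g^T(\tilde\beta-\beta_n)L\}^2\big]\le\min\big(g^TV_{\rm OLS}\,g,\ g^TV_{\rm RE}\,g\big) \tag{4.2}$$

*for all $g\in\mathbb R^2$, all $c>0$, and all sequences of parameters and contrasts obeying Condition A.*

Once the estimator may use $L$, dominance is possible for all $\gamma$. Call a loss $\ell\ge0$ *subconvex* if its sublevel sets are closed, convex and symmetric. Let $\mathcal N_n(c)$ be the set of parameters $(\alpha',\beta',\Sigma')$ with $t(\beta',\Sigma')\in\mathcal M$ and $\|t(\beta',\Sigma')-t\|\le c/\sqrt n$.

**Proposition 3 (main result).** *Assume Condition A and normal errors.*

*(i) $V_{\rm TN}\le V_\bullet$ for each of $\bullet={\rm RE},{\rm RR},{\rm Env},{\rm OLS}$. If $\gamma=0$, then $V_{\rm TN}=V_{\rm RE}$.*

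*(ii) For all estimators $T_n$ and every subconvex $\ell$,*

$$\lim_{c\to\infty}\liminf_{n\to\infty}\ \sup_{\mathcal N_n(c)}E\,\ell\{\sqrt n\operatorname{vec}(T_n-\beta'L)\}\ \ge\ E\,\ell\{N(0,V_{\rm TN})\}.$$

*Equality holds for $T_n=\hat\theta_{\rm TN}$ when $\ell$ is also bounded and continuous.*

Part (ii) assumes neither regularity nor invariance of $T_n$. Its neighborhoods restrict the remaining coefficients only through $\Phi$, so it does not rule out further gains from assumptions such as sparsity.

### 4.2 Dominance without the normality assumption

For non-normal errors, $\operatorname{cov}(\zeta_n)$ involves the third and fourth cumulant tensors $\kappa_3$ and $\kappa_4$ of $\epsilon_i$. Let $\hat\epsilon_i$ be the least squares residuals. Define symmetric tensors $\hat\kappa_3$ and $\hat\kappa_4$ by

$$\hat\kappa_3[v,v,v]=\frac{\sum_i\{(v^T\hat\epsilon_i)^2-M_{ii}v^T\hat\Sigma v\}\,v^TY_i}{\sum_iM_{ii}^2},$$

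$$\hat\kappa_4[v,v,v,v]=\frac{\sum_i(v^T\hat\epsilon_i)^4-3(v^T\hat\Sigma v)^2\sum_iM_{ii}^2}{\sum_{i,j}M_{ij}^4}.$$

The second follows Anatolyev (2013) and Kolesár (2018). Kolesár's third-moment estimator divides by $\sum_{i,j}M_{ij}^3$, which can vanish; the denominator of $\hat\kappa_3$ is always of order $n$.

Let $\hat g_i$ be $g_i$ with $\nu_i^T$ replaced by row $i$ of $N\mathbb Y$. With brackets denoting contraction, put

$$\hat V[c]=V^N(\hat t,\tau_n)[c]+2\sum_i\hat\kappa_3[\hat g_i,B_{ii}]+\sum_i\hat\kappa_4[B_{ii},B_{ii}].$$

The targeted estimator with general weights is $\hat\theta_{\rm TG}=\hat\theta[\hat V]$.

**Proposition 4.** *Assume Condition A with $\gamma>0$. Under Condition B, all six estimators are asymptotically normal at rate $\sqrt n$ with zero asymptotic bias, and*

$$V_{\rm TG}\le V_\bullet\qquad\text{for each of }\bullet={\rm TN},{\rm RE},{\rm RR},{\rm Env},{\rm OLS}.$$

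*With normal errors, $\sqrt n(\hat\theta_{\rm TG}-\hat\theta_{\rm TN})\to0$ in probability, whether or not Condition B holds.*

The errors need not be symmetric, their material and immaterial parts need not be independent, and the leverages need not be balanced. We do not claim minimaxity for non-normal errors.

## 5 Selection of rank and envelope dimension

Joint selection of $(d,u)$ by the BIC of CFZ fails when $\gamma>0$. The gain in log-likelihood over the null model is at most $(n/2)\log(|S_Y|/|S_{Y|X}|)=O_p(n)$, while any positive rank adds a penalty of at least $p\log n$. Rank zero is therefore selected with probability tending to one.

Instead, let $\hat d$ and $\hat u$ be the numbers of eigenvalues exceeding $n^{-1/4}$ of $\hat\Delta$ and of $\mathcal K(\hat\Delta,\hat\Sigma)$, respectively.

**Proposition 5.** *Under Condition A, $\Pr(\hat d=d,\ \hat u=u)\to1$. Propositions 1, 3 and 4 remain true when the estimators use $(\hat d,\hat u)$.*

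## 6 An example

Let $r=2$, $d=u=k=1$, $\Sigma=\operatorname{diag}(1,\omega)$, $\theta=(\eta,0)^T$ and $\Phi=\operatorname{diag}(F,0)$. Put $\delta=\eta^2+F$ and $J=\delta+(1-\omega)^2$. By Proposition 1, the asymptotic variances of the second coordinate, relative to OLS, are

$$U_{\rm RR}=\frac{\eta^2(\delta+\tau)}{\delta^2},\qquad U_{\rm RE}=U_{\rm Env}=\frac{\eta^2(J+\tau\omega^2)}{J^2},\qquad U_{\rm TN}=\frac{\eta^2}{J-\gamma\omega^2W_\gamma}. \tag{6.1}$$

The table evaluates these limits at $\gamma=1/2$ and $\eta^2=F=1/8$.

| $\omega$ | OLS | RR | RE | TN | RE by the fixed-$p$ formula |
|---|---|---|---|---|---|
| 1 | 1 | 2.50 | 2.50 | 0.83 | 0.50 |
| 1.1 | 1 | 2.50 | 2.72 | 0.90 | 0.48 |
| 2 | 1 | 2.50 | 0.42 | 0.15 | 0.10 |

At $\omega=1.1$, the fixed-$p$ order of RE, RR and OLS is completely reversed.

## References

[1] Anatolyev, S. (2013), Instrumental variables estimation and inference in the presence of many exogenous regressors. *Econometrics Journal*, **16**, 27–72.

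[2] Anderson, T. W. (1951), Estimating linear restrictions on regression coefficients for multivariate normal distributions. *Annals of Mathematical Statistics*, **22**, 327–351.

[3] Bekker, P. A. (1994), Alternative approximations to the distributions of instrumental variable estimators. *Econometrica*, **62**, 657–681.

[4] Chamberlain, G. (2007), Decision theory applied to an instrumental variables model. *Econometrica*, **75**, 609–652.

[5] Chamberlain, G. and Imbens, G. (2004), Random effects estimators with many instrumental variables. *Econometrica*, **72**, 295–306.

[6] Chioda, L. and Jansson, M. (2009), Optimal invariant inference when the number of instruments is large. *Econometric Theory*, **25**, 793–805.

[7] Cook, R. D., Forzani, L. and Zhang, X. (2015), Envelopes and reduced-rank regression. *Biometrika*, **102**, 439–456. Numbering here follows the manuscript of October 1, 2013.

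[8] Cook, R. D., Helland, I. S. and Su, Z. (2013), Envelopes and partial least squares regression. *JRSS-B*, **75**, 851–877.

[9] Cook, R. D., Li, B. and Chiaromonte, F. (2010), Envelope models for parsimonious and efficient multivariate linear regression. *Statistica Sinica*, **20**, 927–1010.

[10] Forzani, L. and Su, Z. (2021), Envelopes for elliptical multivariate linear regression. *Statistica Sinica*, **31**, 301–332.

[11] Kolesár, M. (2018), Minimum distance approach to inference with many instruments. *Journal of Econometrics*, **204**, 86–100.

[12] Kwon, O.-R. and Zou, H. (2023), Enhanced response envelope via envelope regularization. arXiv:2301.04625.

[13] Rotar', V. I. (1979), Limit theorems for polylinear forms. *Journal of Multivariate Analysis*, **9**, 511–530.

[14] Steele, J. M. (1986), An Efron–Stein inequality for nonsymmetric statistics. *Annals of Statistics*, **14**, 753–758.

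[15] van der Vaart, A. W. and Wellner, J. A. (1996), *Weak Convergence and Empirical Processes*. Springer, New York.

[16] Zhou, L., Cook, R. D. and Zou, H. (2020), Enveloped Huber regression. arXiv:2011.00119.

# Supplement: Proofs and Technical Details

Throughout, $C$ denotes a constant that does not depend on $n$.

## A Proof of Lemma 1

Expanding the variance of (3.1) gives

$$\begin{aligned}\operatorname{var}\langle c,\zeta_n\rangle={}&\sum_ig_i^T\Sigma_ng_i+2\sum_{i,j}\|B_{ij}\|_{\Sigma_n}^2\\&+2\sum_i\kappa_3[g_i,B_{ii}]+\sum_i\kappa_4[B_{ii},B_{ii}].\end{aligned} \tag{A.1}$$

We have $\sum l_il_i^T=I_k$, $\sum l_i\nu_i^T=0$ and $\sum\nu_i\nu_i^T=n\Phi_n$. Also

$$\operatorname{tr}(H^2)/n\to\tau,\qquad \operatorname{tr}(HM)/m\to-\tau,\qquad n\operatorname{tr}(M^2)/m^2\to1+\tau.$$

Hence the first line of (A.1) tends to (3.2). The block matrix $(B_{ij})$ has operator norm $O(n^{-1/2})$, and $\sum\|g_i\|^2=O(1)$. Thus the second line is bounded.

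*Normal errors.* Diagonalization writes (3.1) as $\sum_i\{\lambda_i(Z_i^2-1)+\mu_iZ_i\}$, with independent standard normal $Z_i$. Here $\max|\lambda_i|\to0$, and the variance $\sigma_n^2=\sum(2\lambda_i^2+\mu_i^2)$ is bounded. The log characteristic function at a fixed $x$ is $-x^2\sigma_n^2/2+O(\max|\lambda_i|)$. The Cramér–Wold device gives the limit.

*General errors.* We use Lindeberg replacement, as in Rotar' (1979). Expression (3.1) is affine in each vector $\xi_i=(e_i,\operatorname{vech}(e_ie_i^T-I))$. Replace these vectors, one at a time, by normal vectors with the same mean and covariance. This preserves the variance.

At step $i$, the coefficient $\pi_i$ of $\xi_i$ is an affine function of the other $e_j$ or of their replacements. It is independent of $\xi_i$. Put $v_i^2=E\|\pi_i\|^2$. The operator norm bound gives $v_i^2\le C(\|g_i\|^2+1/n)$, and finite fourth moments give $E\|\pi_i\|^3\le Cv_i^3$. By Condition B, $\max v_i\to0$, while $\sum v_i^2=O(1)$.

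For a test function with three bounded derivatives and any $a\ge1$, Taylor's formula bounds the total replacement error by

$$C\sum_i\Big[v_i^2\,E\{\|\xi_1\|^2\,1(\|\xi_1\|>a)\}+a^3v_i^3\Big].$$

This vanishes as $n\to\infty$ and then $a\to\infty$. After replacement, we have a linear plus a quadratic form in normal variables, with operator norm $O(n^{-1/2})$. The normal case therefore applies.

*Positivity.* The terms of (3.1) with $i\ne j$ are uncorrelated with the remaining terms, and their variance is the same as under normality. The remaining terms are linear in the $\xi_i$. Since $\operatorname{cov}(\xi_1)>0$, their variance is at least a fixed positive multiple of its value under normality. So $V$ is at least a positive multiple of $V^N(t,\tau)$. ∎

## B The tangent space

### B.1 Block structure

For $s=(\dot\theta,\dot\Phi,\dot\Sigma)\in\mathcal T$, define *block $j$* by

$$x_j=\dot\theta^Tw_j,\qquad y_j=\Pi_jR^T\dot\Phi w_j,\qquad z_j=\Pi_jR^T\dot\Sigma w_j,$$

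where $\Pi_j=\Pi$ for material $j$ and $\Pi_j=I_u$ for immaterial $j$. Note that $\dot\theta=P\dot\theta+\sum_j\Sigma w_jx_j^T$.

**Lemma 2.** *Let $t\in\mathcal M$.*

*(i) A triple $s$ lies in $\mathcal D(t)$ if and only if $w_j^T\dot\Phi w_{j'}=0$ for all $j,j'$, and there are $b_j\in\operatorname{span}(\Pi_j)$ with*

$$x_j=\eta^Tb_j,\quad y_j=Fb_j\quad\text{for all }j,\qquad z_j=G_jb_j\quad\text{for immaterial }j. \tag{B.1}$$

*The $b_j$ are unique, and $J_j>0$.*

*(ii) If $s\sim N\{0,V^N(t,\tau)\}$, then $P\dot\theta$, the individual blocks, and the remaining entries of $s$ in the basis below are independent. Further, $\operatorname{cov}\{\operatorname{vec}(P\dot\theta)\}=I_k\otimes P\Sigma$, the vector $x_j\sim N(0,I_k)$ is independent of $(y_j,z_j)$, and*

$$\operatorname{cov}(y_j)=F+\tau\Pi_j,\quad \operatorname{cov}(z_j)=(1+\tau)\Pi_j,\quad \operatorname{cov}(y_j,z_j)=-\tau\Pi_j. \tag{B.2}$$

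*Proof.* Take orthonormal eigenvectors of $F$ spanning $\operatorname{span}(\Pi)$, multiply them by $R$, and append the $w_j$. This gives a $\Sigma$-orthonormal basis of $\mathbb R^r$ in which the form $\Phi$ is diagonal. In this basis (3.2) is a sum over the entries of $C_1$ and over unordered index pairs of $(C_2,C_3)$. Different blocks involve different entries, and reading off the coefficients gives (ii).

For (i), the space $\mathcal L(t)$ consists exactly of the triples that satisfy the conditions with all $b_j=0$. Since $\theta^Tw_j=0$ and $\Phi w_j=0$, the triple $A\cdot t$ satisfies them with

$$b_j=\Pi_j\Omega^{1/2}\Gamma^TA^Tw_j.$$

These vectors are coordinates for the parts of $A$ that map $\mathcal B$ to $\mathcal E\cap\mathcal B^\perp$ and $\mathcal E$ to $\mathcal E^\perp$. They can therefore be prescribed freely, which proves the description.

If $\eta^Tb=0$ and $Fb=0$, then $Db=0$. This gives uniqueness for material $j$. For immaterial $j$, suppose that $Db=0$ and $G_jb=0$ with $b\ne0$. Then $Rb$ is an eigenvector of $\Sigma$ in $\mathcal E\cap\mathcal B^\perp$. Its orthogonal complement within $\mathcal E$ reduces $\Sigma$ and contains $\mathcal B$, contradicting the minimality of $\mathcal E$. Hence $b_j$ is unique and $J_j>0$. ∎

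By (i), $\dim\mathcal D(t)$ is constant on $\mathcal M$. The subspaces $\mathcal B$ and $\mathcal E$ are continuous on $\mathcal M$, being the ranges of the constant-rank matrices $\Delta$ and $\mathcal K$. Consequently $\mathcal D(t)$ is continuous on $\mathcal M$.

### B.2 Weighted least squares

For $\Xi>0$, let $\Lambda_\Xi s$ be the first component of the $\Xi^{-1}$-orthogonal projection of $s$ onto $\mathcal D(t)$. Call a linear map $\Lambda$ *unbiased* if $\Lambda s=\dot\theta$ on $\mathcal D(t)$. The Gauss–Markov theorem states that

$$\Lambda_\Xi\,\Xi\,\Lambda_\Xi^T\le\Lambda\,\Xi\,\Lambda^T\qquad\text{for every unbiased }\Lambda. \tag{B.3}$$

Define five maps $\Lambda_\bullet s=P\dot\theta+\sum_j\Sigma w_j\psi_j^T$, with $\psi_j$ given below. The index $j$ is suppressed.

| | material | immaterial |
|---|---|---|
| OLS | $x$ | $x$ |
| RR | $\eta^TD^\dagger(\eta x+y)$ | $\eta^TD^\dagger(\eta x+y)$ |
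| Env | $x$ | $\eta^TJ^{-1}\{\eta x+G(y+z)+Oy\}$ |
| RE | $\eta^TD^\dagger(\eta x+y)$ | $\eta^TJ^{-1}\{\eta x+G(y+z)+O\Pi y\}$ |
| TN | $\eta^T(D-\tau W_\tau)^\dagger(\eta x+W_\tau y)$ | $\eta^T(J-\gamma OW_\gamma O)^{-1}\{\eta x+G(y+z)+OW_\gamma(y+\gamma z)\}$ |

These maps do not depend on the choices of $\Gamma$ and the $w_j$. Substituting (B.1) and using $G+O=I$ gives $\psi_j=\eta^Tb_j=x_j$ in every cell. So all five are unbiased. At $\gamma=0$ we have $\Lambda_{\rm TN}=\Lambda_{\rm RE}$.

For $\gamma>0$, we claim that $\Lambda_{\rm TN}=\Lambda_{V^N(t,\tau)}$. By Lemma 2 the least squares problem separates over blocks, and $P\dot\theta$ is unrestricted.

In a material block, $z$ is unrestricted, so $b$ is estimated from the marginal law of $(x,y)$. The normal equations have right side $\eta x+W_\tau y$ and matrix

$$\eta\eta^T+F(F+\tau I)^{-1}F=D-\tau W_\tau. \tag{B.4}$$

In an immaterial block, (B.2) shows that $x$, $y+\gamma z$ and $z$ are uncorrelated. Their means under (B.1) are $\eta^Tb$, $(F+\gamma G)b$ and $Gb$. Their covariances are $I$, $F+\gamma I$ and $(1-\gamma)^{-1}I$. Since $(F+\gamma G)(F+\gamma I)^{-1}=G+OW_\gamma$, the normal equations have right side $\eta x+G(y+z)+OW_\gamma(y+\gamma z)$ and matrix

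$$\eta\eta^T+(F+\gamma G)(F+\gamma I)^{-1}(F+\gamma G)+(1-\gamma)G^2=J-\gamma OW_\gamma O. \tag{B.5}$$

By the uniqueness of $b_j$, the matrices (B.4) and (B.5) are positive definite on $\operatorname{span}(\Pi_j)$. This proves the claim.

## C Proofs of Proposition 1 and Corollary 1

With $c_n=(n-1-k)/n$, we have

$$S_{Y\circ X}=\hat\Delta+(q/n)\hat\Sigma,\qquad S_Y=\hat\Delta+c_n\hat\Sigma. \tag{C.1}$$

So the five estimators are functions of $\hat t$. By the Skorokhod representation theorem, it is enough to expand them along non-random sequences.

**Lemma 3.** *Let $t_n\to t$ in $\mathcal M$ and $p/n\to\gamma<1$. Let $\hat t$ be a non-random sequence with $\zeta_n\to\zeta$. If $\gamma=0$, assume that $\zeta$ lies in the range of $V^N(t,0)$. Then $\sqrt n(\hat\theta_\bullet-\theta_n)\to\Lambda_\bullet\zeta$ for all five estimators. Moreover, if $\Xi_n\to\Xi>0$, then $\sqrt n(\hat\theta[\Xi_n]-\theta_n)\to\Lambda_\Xi\zeta$.*

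Write $\zeta=(\dot\theta,\dot\Phi,\dot\Sigma)$. Then $\sqrt n(\hat\Delta-\Delta_n)\to\dot\Delta=\dot\theta\theta^T+\theta\dot\theta^T+\dot\Phi$, and $\Pi_jR^T\dot\Delta w_j=\eta x_j+y_j$. The OLS case is immediate.

### C.1 Reduced-rank regression

By (C.1), $S_{Y\circ X}S_Y^{-1}$ is an increasing function of $\hat\Delta\hat\Sigma^{-1}$. Thus $\hat P$ is the leading rank-$d$ spectral projection of $\hat\Delta\hat\Sigma^{-1}$.

This projection is smooth near $T=\Delta\Sigma^{-1}$, where it equals $P$. At $\Delta_n\Sigma_n^{-1}$ it fixes $\theta_n$. Its differential at $T$ is

$$\dot P=(I-P)\dot TT^\#+T^\#\dot T(I-P),$$

where $T^\#=\Sigma RD^\dagger R^T$ is the group inverse of $T$. Since $(I-P)\Delta=0$ and $(I-P)\theta=0$, we get $\dot P\theta=(I-P)\dot\Delta RD^\dagger\eta$. The limit is therefore $P\dot\theta+\dot P\theta=\Lambda_{\rm RR}\zeta$.

### C.2 Envelope and reduced-rank envelope regression

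*Consistency.* Put $\Delta^*=\hat\Delta/c_n$ and $\Psi=\hat\Sigma+\Delta^*$. Let $\lambda_1(G)\ge\dots\ge\lambda_u(G)$ be the eigenvalues of $G^T\Delta^*G$ relative to $G^T\hat\Sigma G$. By (C.1), $1-\rho_i^2=m/\{nc_n(1+\lambda_i)\}$.

Let $G_0$ complete $G$ to an orthogonal matrix. Up to a constant, (2.1) equals

$$\log|G^T\Psi G|+\log|G_0^T\Psi G_0|-\sum_{i\le d}\log\{1+\lambda_i(G)\}. \tag{C.2}$$

Because $\Delta\ge0$ has rank $d$, this converges uniformly in $G$ to

$$\log|G^T\Sigma G|+\log|G_0^T(\Sigma+\Delta)G_0|.$$

By Fischer's inequality, the limit is at least $\log|\Sigma|$. Equality holds exactly when $\operatorname{span}(G)$ reduces $\Sigma$ and contains $\mathcal B$, that is, when $\operatorname{span}(G)=\mathcal E$. Hence $\operatorname{span}(\hat\Gamma)\to\mathcal E$.

Choose orthogonal frames $(\Gamma_n,\Gamma_{0n})\to(\Gamma,\Gamma_0)$ with $\operatorname{span}(\Gamma_n)=\mathcal E_n$, the envelope of $t_n$. We may write

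$$(\hat\Gamma,\hat\Gamma_0)=(\Gamma_n,\Gamma_{0n})\exp\begin{pmatrix}0&-K^T\\K&0\end{pmatrix},\qquad K\to0.$$

*First-order condition.* Let subscripts 1 and 0 denote blocks in the frame $(\hat\Gamma,\hat\Gamma_0)$. Let $v_i$ be $\hat\Sigma_{11}$-orthonormal solutions of $\Delta^*_{11}v_i=\lambda_i\hat\Sigma_{11}v_i$. Eventually the first $d$ eigenvalues are separated from the others, so (C.2) is smooth at $\hat\Gamma$.

For rotations of this frame, the gradients of the three terms of (C.2) are twice the transposes of

$$\Psi_{11}^{-1}\Psi_{10},\qquad-\Psi_{10}\Psi_{00}^{-1},\qquad-\sum_{i\le d}\frac{v_iv_i^T(\Delta^*_{10}-\lambda_i\hat\Sigma_{10})}{1+\lambda_i}.$$

Since $\Psi_{11}^{-1}=\sum_{i\le u}v_iv_i^T/(1+\lambda_i)$, stationarity gives

$$\Psi_{10}\Psi_{00}^{-1}=\sum_{i>d}\frac{v_iv_i^T}{1+\lambda_i}\Psi_{10}+\sum_{i\le d}v_iv_i^T\hat\Sigma_{10}. \tag{C.3}$$

The two coefficient matrices on the right converge to $\Omega^{-1/2}(I-\Pi)\Omega^{-1/2}$ and $\Omega^{-1/2}\Pi\Omega^{-1/2}$. Also $\Psi_{00}\to\Gamma_0^T\Sigma\Gamma_0$.

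*Linearization.* For immaterial $j$, put $b_j=\sqrt n\,\Omega^{1/2}K^T\Gamma_0^Tw_j$. Expanding the frame gives, up to errors $o(1+\sqrt n\|K\|)$,

$$\begin{aligned}\sqrt n\,\Omega^{-1/2}\Delta^*_{10}\Gamma_0^Tw_j&=\eta x_j+y_j-Db_j=:\delta_j,\\ \sqrt n\,\Omega^{-1/2}\hat\Sigma_{10}\Gamma_0^Tw_j&=z_j-G_jb_j=:\sigma_j.\end{aligned}$$

Multiply (C.3) by $\sqrt n\,\omega_j\Omega^{-1/2}$ on the left and by $\Gamma_0^Tw_j$ on the right. This yields $G_j(\delta_j+\sigma_j)+O_j\Pi\delta_j=o(1+\sqrt n\|K\|)$, or equivalently

$$J_jb_j=\eta x_j+G_j(y_j+z_j)+O_j\Pi y_j+o(1+\sqrt n\|K\|). \tag{C.4}$$

Now $J_j>0$, and $\max_j\|b_j\|$ is of the same order as $\sqrt n\|K\|$. Hence $K=O(n^{-1/2})$, and the error in (C.4) is $o(1)$.

It follows that $\hat\Gamma^T\hat\theta$, $\hat\Gamma^T\hat\Delta\hat\Gamma$ and $\hat\Gamma^T\hat\Sigma\hat\Gamma$ change by $O(1/n)$ when $\hat\Gamma$ is replaced by $\Gamma_n$. So, up to $o(n^{-1/2})$, $\hat\theta_{\rm RE}$ is the sum of two terms. The first is $\Gamma_n$ times the reduced-rank estimator for the response $\Gamma_n^TY$. By Section C.1, it contributes $P\dot\theta$ and the material $\psi_j$. The second is $\Gamma_0K\Gamma^T\theta$. It contributes $\psi_j=\eta^T\lim b_j$ for immaterial $j$. Together they give $\Lambda_{\rm RE}\zeta$.

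For Env, replace $d$ by $u$ in (C.2) and (C.3). The limiting objective is unchanged, $\Pi$ becomes $I_u$ in (C.4), and no rank reduction is applied to $\hat\Gamma^T\hat\theta$. This gives $\Lambda_{\rm Env}\zeta$.

### C.3 Targeted estimators

The positive eigenvalues of $\Delta_n$ and $\mathcal K(\Delta_n,\Sigma_n)$ are bounded away from zero. So $(\bar{\mathcal B},\bar{\mathcal E})$ is within $O(n^{-1/2})$ of the pair $(\mathcal B_n,\mathcal E_n)$ belonging to $t_n$. Since $(\cdot)_+$ is Lipschitz, $\bar t-t_n=O(n^{-1/2})$. The ranks of $\Delta$ and $\mathcal K$ cannot drop near $t$. Hence eventually $\bar t\in\mathcal M$, with subspaces $\bar{\mathcal B}$ and $\bar{\mathcal E}$.

Choose a skew-symmetric $A_n=O(n^{-1/2})$ such that $e^{A_n}$ carries $(\bar{\mathcal B},\bar{\mathcal E})$ to $(\mathcal B_n,\mathcal E_n)$. Then $t_n$ is the rotation by $e^{A_n}$ of some $s_n\in\mathcal L(\bar t)$, and $s_n-\bar t=O(n^{-1/2})$. Thus

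$$t_n=s_n+A_n\cdot\bar t+O(1/n),$$

so $t_n$ is within $O(1/n)$ of $\mathcal D(\bar t)$. If $\bar\Lambda$ is the weighted least squares map at $\bar t$, it follows that

$$\sqrt n(\bar\Lambda\hat t-\theta_n)=\bar\Lambda\zeta_n+O\{(1+\|\bar\Lambda\|)n^{-1/2}\}.$$

When $\Xi_n\to\Xi>0$, continuity of $\mathcal D$ gives $\bar\Lambda\to\Lambda_\Xi$. This includes TN when $\gamma>0$.

For TN with $\gamma=0$, the map $\bar\Lambda$ is given by the TN row of Section B.2, evaluated at $\bar t$, $p/n$ and $\tau_n$. Pass to a subsequence along which the bases converge. Since $0\le\bar W_a\le I$, the inverses in that row converge to $D^\dagger$ and $J_j^{-1}$, and $\bar\Lambda$ is bounded.

As $a\to0$, we have $\bar W_a\bar F=\bar F-a\bar W_a\to F$, and hence $\bar W_aF\to F$. By (B.2) and the assumption on $\zeta$, each $y_j$ lies in $\operatorname{span}(F)$. Therefore $\bar W_ay_j\to y_j=\Pi y_j$, and $\bar\Lambda\zeta_n\to\Lambda_{\rm RE}\zeta=\Lambda_{\rm TN}\zeta$. The limit is the same for every subsequence. This proves Lemma 3. ∎

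### C.4 Covariances and comparisons

Lemmas 1–3 give (4.1) with $U_j=\operatorname{cov}(\psi_j)$. By (B.2), $\operatorname{cov}(\eta x_j+y_j)=D+\tau\Pi_j$, which gives the RR entries.

In an immaterial block, $\operatorname{cov}(y+z)=F+I$ and $\operatorname{cov}(y+z,y)=F$. Hence

$$\operatorname{cov}\{\eta x+G(y+z)+O\Pi y\}=\eta\eta^T+(G+O)F(G+O)+G^2+\tau O\Pi O=J+\tau O\Pi O.$$

This gives the RE entry. Replacing $\Pi$ by $I$ gives the Env entry. The TN entries follow from (B.4) and (B.5) when $\gamma>0$, and from $\Lambda_{\rm TN}=\Lambda_{\rm RE}$ when $\gamma=0$. This proves Proposition 1.

At $\gamma=0$, the inequalities $J_j\ge D\ge\eta\eta^T$ imply $\eta^TJ_j^{-1}\eta\le\eta^TD^\dagger\eta\le I_k$. This gives (1.2).

Now let $\gamma>0$. For large $n$, every $t\in\mathcal M$ equals $t(\beta,\Sigma)$ for some $\beta$, because $q\ge r$. Three examples complete the proof.

1. In (6.1), take $\omega=1$ and $F=0$. Then $U_{\rm RR}=U_{\rm Env}=U_{\rm RE}=1+\tau/\delta$. This exceeds the OLS value and is unbounded as $\delta\to0$.
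2. In the same model, $\partial U_{\rm RE}/\partial\omega=2\tau/\delta>0$ at $\omega=1$. So $U_{\rm RE}>U_{\rm RR}$ for $\omega$ slightly above 1.
3. Take $r=u=2$, $d=k=1$ and $\Phi=0$, with $\theta$ not an eigenvector of $\Sigma$. The only block is material, with $U_{\rm RE}=1+\tau/\|\eta\|^2>1=U_{\rm Env}$. ∎

## D Proof of Proposition 2

We use the Hájek–Le Cam theorem in the following form (van der Vaart and Wellner 1996, Theorem 3.11.5). Suppose that experiments indexed by $h$ in a finite-dimensional space are locally asymptotically normal (LAN) with information $\mathcal I>0$. Suppose also that $\sqrt n\{\phi_n(h)-\phi_n(0)\}\to\dot\phi h$ for a linear map $\dot\phi$. Then, for all estimators $T_n$ and every subconvex $\ell$,

$$\sup_{\mathcal H\text{ finite}}\liminf_n\max_{h\in\mathcal H}E_h\,\ell[\sqrt n\{T_n-\phi_n(h)\}]\ge E\,\ell\{N(0,\dot\phi\,\mathcal I^{-1}\dot\phi^T)\}. \tag{D.1}$$

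Suppose that $\tilde\beta$ satisfies (4.2). We will use it to estimate the direction of $\mathcal B$ more accurately than (D.1) permits.

Take $\alpha=0$ and $\Sigma=I_2$. Fix $h\in\mathbb R$, and put $\phi=h/\sqrt n$, $a=(\cos\phi,\sin\phi)^T$ and $a_\perp=(-\sin\phi,\cos\phi)^T$. Consider

$$\beta=av^TS_X^{-1/2},\qquad L=S_X^{1/2}x,\qquad \|v\|\to1,\quad\|x\|=1.$$

Write $B=\tilde\beta S_X^{1/2}$ and $\Upsilon=\sqrt n(B-av^T)$. Here $V_{\rm OLS}=I_2$. By (6.1), the second diagonal entry of $V_{\rm RE}$ is zero when $v^Tx\to0$. Applying (4.2), along subsequences on which $v^Tx$ converges, gives:

- (a) $\Upsilon x=O_p(1)$;
- (b) $a_\perp^T\Upsilon x=o_p(1)$ if $v^Tx\to0$;
- (c) $\limsup_nE\min\{c,(a_\perp^T\Upsilon v)^2\}\le1$ for all $c$.

These statements hold for all non-random sequences $(v,x)$. They are therefore uniform over sets on which $|\|v\|-1|$, and in (b) also $|v^Tx|$, is bounded by a null sequence. So they remain true for random $(v,x)$, independent of the errors, when the convergences hold in probability.

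Take $v\sim N(0,I_p/p)$, and let $x$ be independent and uniform on the unit sphere. For a fixed vector $b$, the variable $b^Tx$ has the law of $\|b\|x_1$, and $\sqrt p\,x_1$ is asymptotically standard normal. Thus (a) and (b) give $\|\Upsilon\|=O_p(\sqrt p)$ and $\|a_\perp^T\Upsilon\|=o_p(\sqrt p)$. Consequently

$$\|B\|=O_p(1),\qquad \|a_\perp^TB\|=o_p(1). \tag{D.2}$$

The matrix $Z=\hat\beta_{\rm OLS}S_X^{1/2}$ equals $av^T$ plus independent $N(0,1/n)$ entries. By normal conjugacy,

$$v=\frac n{n+p}Z^Ta+\xi,\qquad \xi\sim N\{0,I_p/(n+p)\},$$

with $\xi$ independent of the data. Define the statistic $\hat v=n(n+p)^{-1}Z^T(1,0)^T$. Since $\|Z\|=O_p(1)$, we have $\|v-\hat v-\xi\|=O_p(n^{-1/2})$. Hence $b^T(v-\hat v)=O_p(\|b\|/\sqrt n)$ for any vector $b$ determined by the data and $h$. By (a) and (D.2),

$$a^TB\hat v=1+o_p(1),\qquad \sqrt n\,a_\perp^TB\hat v=a_\perp^T\Upsilon v+o_p(1).$$

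Let $\hat\phi\in(-\pi,\pi]$ be the polar angle of the statistic $B\hat v$. Then $\sqrt n(\hat\phi-\phi)=a_\perp^T\Upsilon v+o_p(1)$. By (c),

$$\limsup_nE_h\min\{c,\ n(\hat\phi-\phi)^2\}\le1\qquad\text{for all }h\text{ and }c. \tag{D.3}$$

After integrating out $v$, the $p$ columns of $\sqrt nZ$ are independent $N\{0,I_2+(n/p)aa^T\}$. The rest of the data is independent of $Z$ and has a law free of $h$. This family is LAN, with information $\lim n/(n+p)=1/(1+\gamma)$ for $h$. For the loss in (D.3), the right side of (D.1) tends to $1+\gamma>1$ as $c\to\infty$. This contradicts (D.3). ∎

## E Proof of Proposition 3

Part (i) follows from (B.3) when $\gamma>0$. When $\gamma=0$, it follows from $\Lambda_{\rm TN}=\Lambda_{\rm RE}$ and Corollary 1.

Every sequence of parameters in $\mathcal N_n(c)$ satisfies Condition A with limit $t$. So Proposition 1 gives the attainment statement in (ii). For the lower bound we may take $\ell$ bounded, by monotone convergence.

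### E.1 A submodel

Set $\alpha=0$. After an orthogonal transformation of $\mathbb R^n$, the data consist of $n$ independent normal columns with covariance $\Sigma$. The first $k$ have mean $\sqrt n\theta$. The next $q$ have mean $\mu$, where $\mu\mu^T=n\Phi$. The last $n-p$ have mean zero. The map $\beta\mapsto(\theta,\mu)$ is a linear bijection.

Let $h=(\dot\theta,\dot\Phi,\dot\Sigma)$ range over the elements of $\mathcal D(t)$ whose entries vanish outside $P\dot\theta$ and the blocks. The free coordinates of $h$ are $P\dot\theta$, the $b_j$, and the material $z_j$. Let $B_1$ and $B_2$ be the sums of $\Sigma w_jb_j^TR^T$ over material and immaterial $j$, respectively. Put

$$\mathcal O_h=\exp\{(B_2-B_2^T)/\sqrt n\},\qquad \mathcal R_h=\mathcal O_h(I+B_1/\sqrt n),$$

$$\dot\Sigma_1=\sum_{j\text{ material}}\Sigma(w_jz_j^TR^T+Rz_jw_j^T)\Sigma,$$

and define $t_h=(\theta_h,\Phi_h,\Sigma_h)$ by

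$$\theta_h=\mathcal R_h(\theta+P\dot\theta/\sqrt n),\qquad \Phi_h=\mathcal R_h\Phi\mathcal R_h^T,\qquad \Sigma_h=\mathcal O_h(\Sigma+\dot\Sigma_1/\sqrt n)\mathcal O_h^T.$$

Differentiation gives $\sqrt n(t_h-t)\to h$. The columns of $\theta_h$ and $\Phi_h$ lie in $\mathcal R_h\mathcal B\subseteq\mathcal O_h\mathcal E$, and $\mathcal O_h\mathcal E$ reduces $\Sigma_h$. We choose $\mu$ as follows.

- If $\gamma=0$, take $\mu=\mathcal R_h\mu_0$, where $\mu_0\mu_0^T=n\Phi$. This is possible because eventually $\operatorname{rank}(\Phi)\le\operatorname{rank}(\Phi_n)\le q$.
- If $\gamma>0$, draw the columns of $\mu$ independently from $N(0,n\Phi_h/q)$. They lie in $\mathcal R_h\mathcal B$, and $\mu\mu^T/n=\Phi_h+O_p(n^{-1/2})$.

The ranks of $\Delta$ and $\mathcal K$ cannot drop near $t$. So in both cases, for $h$ in a finite set, the probability that the parameter falls outside $\mathcal N_n(c)$ tends to zero as $n\to\infty$ and then $c\to\infty$. Since $\ell$ is bounded, it suffices to prove the bound in the experiment with $\mu$ integrated out, with target $\theta_h$.

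### E.2 Its information

Taylor expansion of the normal log densities shows that this experiment is LAN. For $\gamma>0$, the middle $q$ columns are $N(0,\Sigma_h+n\Phi_h/q)$, and the information form is

$$\operatorname{tr}(\dot\theta^T\Sigma^{-1}\dot\theta)+\frac\gamma2\operatorname{tr}\big[\{(\Phi+\gamma\Sigma)^{-1}(\dot\Phi+\gamma\dot\Sigma)\}^2\big]+\frac{1-\gamma}2\operatorname{tr}\{(\Sigma^{-1}\dot\Sigma)^2\}.$$

In the basis of Lemma 2, this equals

$$\|\Sigma^{-1/2}P\dot\theta\|_F^2+\sum_j\Big\{\|x_j\|^2+(y_j+\gamma z_j)^T(F+\gamma I)^{-1}(y_j+\gamma z_j)+(1-\gamma)\|z_j\|^2\Big\}. \tag{E.1}$$

For $\gamma=0$, the shift of $\mu$ contributes

$$\operatorname{tr}\{\Sigma^{-1}(B_1+B_2)\Phi(B_1+B_2)^T\}=\sum_jb_j^TFb_j.$$

So (E.1) holds with its middle term replaced by $b_j^TFb_j$.

For immaterial $j$, the summand in (E.1) is $b_j^T(J_j-\gamma O_jW_\gamma O_j)b_j$. This follows from (B.5) when $\gamma>0$, and directly when $\gamma=0$. For material $j$, the vector $z_j$ is a nuisance coordinate, and minimizing over it leaves $b_j^T(D-\tau W_\tau)b_j$.

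The derivative of the target is $\dot\theta=P\dot\theta+\sum_j\Sigma w_jb_j^T\eta$. Therefore the covariance in (D.1) is exactly $V_{\rm TN}$. ∎

## F Proof of Proposition 4

It suffices to show that $\hat V-\operatorname{cov}(\zeta_n)\to0$ in probability under Condition A. Lemmas 1 and 3 then give the limits $\Lambda_V\zeta$ and $\Lambda_\bullet\zeta$, with $\zeta\sim N(0,V)$, and (B.3) gives the inequalities. With normal errors $V=V^N(t,\tau)$, so $\Lambda_V=\Lambda_{\rm TN}$.

### F.1 A law of large numbers for residuals

Fix $v\in\mathbb R^r$. Write $\varepsilon_i=v^T\epsilon_i$ and $\hat\varepsilon=M\varepsilon$. Let $f(x,y)$ be $x^4$ or $x^2y$, and put $T=\sum_if(\hat\varepsilon_i,\varepsilon_i)$. We claim that

$$(T-ET)/n\to0\quad\text{in probability}. \tag{F.1}$$

First suppose that the errors are bounded. Since $\sum_jM_{ij}^2\le1$, every moment of $\hat\varepsilon_i$ is bounded uniformly in $i$ and $n$. As $T$ has degree at most four, resampling $\varepsilon_j$ changes it by at most $C\sum_{s=1}^4|\partial_j^sT|$.

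The gradient of $T$ is $Mf_x+f_y$, where $f_x$ and $f_y$ are the vectors of partial derivatives at $(\hat\varepsilon_i,\varepsilon_i)$. Hence $E\sum_j(\partial_jT)^2=O(n)$. For $s\ge2$,

$$|\partial_j^sT|\le C\sum_i\{M_{ij}^2+1(i=j)\}(1+\hat\varepsilon_i^2),$$

which is bounded in $L^2$. The Efron–Stein inequality (Steele 1986) bounds $\operatorname{var}(T)$ by half the sum over $j$ of the mean squared resampling changes. So $\operatorname{var}(T)=O(n)$.

In general, split $\varepsilon_i$ into a bounded centered part and a centered remainder $\varepsilon_i''$ with $E(\varepsilon_i'')^4\le\delta^4$. Then $E(M\varepsilon'')_i^4\le3\delta^4$. By Hölder's inequality, deleting the remainder changes $T/n$ by at most $C\delta$ in $L^1$. Letting $\delta\to0$ proves (F.1).

### F.2 Consistency of the weights

Since $\sum_iM_{ii}=m$, the denominators of $\hat\kappa_3$ and $\hat\kappa_4$ are at least $n(m/n)^4$. Put $\sigma^2=v^T\Sigma_nv$ and $\hat\sigma^2=v^T\hat\Sigma v$. Independence of the errors gives

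$$E\hat\varepsilon_i^4=\kappa_4[v,v,v,v]\sum_jM_{ij}^4+3\sigma^4M_{ii}^2,\qquad E\hat\varepsilon_i^2\varepsilon_i=\kappa_3[v,v,v]M_{ii}^2.$$

Thus $\hat\kappa_4$ is consistent, by (F.1).

For $\hat\kappa_3$, write $v^TY_i=v^T\alpha+\mu_i+\varepsilon_i$, where $\sum\mu_i^2=O(n)$. The intercept drops out because $\sum(\hat\varepsilon_i^2-M_{ii}\hat\sigma^2)=0$. The sum $\sum\mu_i(\hat\varepsilon_i^2-M_{ii}\sigma^2)$ is a centered quadratic form, with variance at most $C\|M\operatorname{diag}(\mu_i)M\|_F^2=O(n)$. The terms $(\hat\sigma^2-\sigma^2)\sum M_{ii}\mu_i$ and $\hat\sigma^2\sum M_{ii}\varepsilon_i$ are $o_p(n)$. So the numerator of $\hat\kappa_3$ is $\sum\hat\varepsilon_i^2\varepsilon_i+o_p(n)$, and (F.1) gives consistency. Polarization extends both conclusions to the full tensors.

The coefficients of $\kappa_3$ and $\kappa_4$ in (A.1) are bounded. Replacing $g_i$ by $\hat g_i$ changes the coefficients of $\kappa_3$ by finitely many terms of the form $n^{-1}b^TN\varepsilon$, where $b$ is non-random with bounded entries. These terms are $O_p(n^{-1/2})$. Finally, $V^N(\hat t,\tau_n)\to V^N(t,\tau)$ in probability. Hence $\hat V$ is consistent. ∎

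## G Proof of Proposition 5

By Lemma 1, $\hat\Delta$ and $\mathcal K(\hat\Delta,\hat\Sigma)$ are within $O_p(n^{-1/2})$ of $\Delta_n$ and $\mathcal K(\Delta_n,\Sigma_n)$. The latter matrices are positive semi-definite, have ranks $d$ and $u$, and have positive eigenvalues bounded away from zero. Weyl's inequality gives $\Pr(\hat d=d,\hat u=u)\to1$.

This holds along every sequence satisfying Condition A, and hence uniformly over each $\mathcal N_n(c)$. The limit laws and the limiting risks for bounded losses are therefore unchanged. ∎
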